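\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\MR}{\mathscr M}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
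\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}

\title{Beyond Ridge Regression: The Exact Minimax Risk of\\ Learning with Vector-Valued Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax risk of learning with vector-valued random features, including its asymptotic constant, for every bounded feature map and every input distribution. The noise is only required to be centered and to have bounded conditional variance. The answer is a ratio of nuclear norms. For infinite-dimensional outputs, even its exponent is not determined by the eigenvalues of the kernel. A convex program over finitely many random features attains this risk without knowing the input distribution, up to a factor arbitrarily close to one and an additive term of order $\log N/N$, which is unavoidable. Ridge regression does not attain it. For composition operators with smooth Gaussian inputs, the minimax risk is of order $1/N$, while random feature ridge regression is polynomially slower for every number of features and every regularization strength. In a second example, all methods that see the labels only through the square loss need almost the square of the optimal sample size.
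\end{abstract}

\section{Introduction}
Supervised operator learning seeks a map $\cG\colon\cX\to\cY$ between function spaces from $N$ noisy input-output pairs. The \emph{random feature model} (RFM) of Rahimi and Recht \cite{RR}, in the vector-valued form of Nelsen and Stuart \cite{NS}, expands this map in $M$ random $\cY$-valued features. Its coefficients are fitted by \emph{random feature ridge regression} (RF-RR). Lanthaler and Nelsen \cite{LN} proved that $M\simeq\sqrt N$ features give squared error $O(N^{-1/2})$ if $\cG$ lies in the associated reproducing kernel Hilbert space (RKHS), whatever the value of $p=\dim(\cY)$. They left open fast rates, heavier-tailed noise, and training criteria other than the square loss.

The rate $N^{-1/2}$ is optimal in the worst case over all feature maps, because scalar problems are a special case. This says little about a given operator learning problem. There each label is a whole function, and the data consist of $Np$ numbers with $p$ large or infinite. Is such a label worth one scalar observation, or many? And does the square loss extract what it contains? This paper answers the first question exactly and the second in the negative.

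\paragraph{Related work.}
Fast rates for vector-valued kernel ridge regression are due to Caponnetto and De Vito \cite{CDV}. They are expressed through the eigenvalues of the kernel, and the matching lower bound is proved for $p<\infty$. The same rates have been obtained with random features \cite{RuRo,Wang}, including operator-valued ones \cite{NM}. For $p=\infty$, matching lower bounds are known for kernels of the form $k(u,u')\operatorname{Id}$ \cite{LMMG,Meu}. These treat all output directions alike and have scalar rates. The kernels generated by function-valued random features are generally not of this form. Minimax results for classes of Lipschitz or holomorphic operators are surveyed in \cite{BFN}.

Exact constants over ellipsoids go back to Pinsker \cite{Pin}. They have been extended to scalar regression with random design in specific settings, see for example \cite{Efr,Lu}. Two papers are closest to ours. Pathak, Wainwright, and Xiao \cite{PWX} characterize the minimax risk for random linear observations up to a constant factor, when the noise covariance is dominated by a given matrix. Juditsky and Nemirovski \cite{JN} allow the covariance to range over a convex set. For a fixed finite-dimensional design, they show that a linear estimator found by convex optimization is nearly optimal. Our training procedure applies their principle conditionally on the inputs. Here the design is random with unknown law, the noise covariance may depend on the input, and the goal is a deterministic formula with the exact constant.

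\paragraph{Contributions.}
Our results are as follows (see also Table~\ref{tab}).
\begin{enumerate}[label={(C\arabic*)}]
\item For every bounded feature map and input distribution, we identify the minimax risk up to constants at every sample size, and up to a factor $1+o(1)$ asymptotically (Thm.~\ref{thm:main}).
\item We give a convex training procedure for the RFM that approaches this risk, with its constant, simultaneously for all input distributions (Thm.~\ref{thm:alg}). Its additive $\log N/N$ term is necessary (Prop.~\ref{prop:log}).
\item For local operators, the dimension of the range of the input field is subtracted from the dimension of the regression problem. When the rate becomes parametric, we compute its constant for uniformly shifted inputs (Thm.~\ref{thm:local}).
\item RF-RR is polynomially suboptimal, even for Gaussian inputs and noise independent of the input (Thm.~\ref{thm:ridge}). The square loss itself can nearly square the sample complexity (Thm.~\ref{thm:ls}).
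\end{enumerate}

\paragraph{Outline.}
Sect.~\ref{sec:prelim} fixes notation and Sect.~\ref{sec:main} states the results. Sect.~\ref{sec:proof} reduces the main theorem to three estimates, and Sect.~\ref{sec:concl} discusses limitations. All remaining proofs are in the supplementary material (\textbf{SM}).

\begin{table}[ht]
\centering\small
\caption{Error estimates for a target in the RKHS.}\label{tab}
\begin{tabular}{llcl}
\toprule
Paper & Kernels & $\dim(\cY)$ & Result\\
\midrule
Caponnetto \& De Vito \cite{CDV} & given eigenvalue decay & finite & minimax rate\\
Li et al.\ \cite{LMMG} & $k\operatorname{Id}$, given decay & any & minimax rate\\
Lanthaler \& Nelsen \cite{LN} & any bounded features & any & upper bound $N^{-1/2}$\\
\textbf{This work} & \textbf{any bounded features} & \textbf{any} & \textbf{minimax rate and constant}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
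\paragraph{Notation.}
The input space $\cX$ is Polish and carries a probability measure $\nu$. The output space $\cY$ is a real separable Hilbert space, and $L^2_\nu=L^2_\nu(\cX;\cY)$. For an operator between Hilbert spaces, $\norm\cdot$, $\norm\cdot_\HS$, and $\norm\cdot_*$ are the operator, Hilbert--Schmidt, and nuclear norms. The nuclear norm is the sum of the singular values. An operator defined on $\R^\ell$ is identified with the list of its $\ell$ columns. The symbols $\lesssim$, $\gtrsim$, $\simeq$ hide constants independent of $N$.

\paragraph{Random features and reproducing kernel Hilbert spaces.}
Let $\varphi\colon\cX\times\Theta\to\cY$ and let $\mu$ be a probability measure on $\Theta$. Given iid $\theta_m\sim\mu$, the RFM and its coefficient norm are
\[
\Phi(u;\alpha)=\frac1M\sum_{m=1}^M\alpha_m\varphi(u;\theta_m),\qquad \norm\alpha_M^2=\frac1M\sum_{m=1}^M\alpha_m^2 .
\]
The RKHS $\cH$ consists of the maps $\E_\theta[\alpha(\theta)\varphi(\cdot;\theta)]$ with $\alpha\in L^2_\mu$, normed by the least possible $\norm\alpha_{L^2_\mu}$. Write $X(u)\colon\cH\to\cY$ for evaluation at $u$ and $\iota\colon\cH\to L^2_\nu$ for the inclusion. The kernel integral operator is $\cK=\iota\iota^*=\E_\theta[\varphi(\cdot;\theta)\otimes\varphi(\cdot;\theta)]$. Its positive eigenvalues are denoted by $\lambda_j$.

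\paragraph{Random feature ridge regression.}
Given data $\{(u_n,y_n)\}_{n=1}^N$ and $\lambda>0$, RF-RR minimizes $N^{-1}\sum_n\norm{y_n-\Phi(u_n;\alpha)}_\cY^2+\lambda\norm\alpha_M^2$ over $\alpha\in\R^M$.

\section{Main results}\label{sec:main}
\subsection{Assumptions}
The following two assumptions are in force throughout.

\begin{assumption}[Random features]\label{ass:rf}
The map $\varphi$ is measurable, $\norm{\varphi(u;\theta)}_\cY\le1$ for all $u$ and $\theta$, the space $L^2_\mu$ is separable, and $\iota\ne0$.
\end{assumption}
In particular, $\norm{X(u)}_\HS^2=\E_\theta\norm{\varphi(u;\theta)}_\cY^2\le1$.

\begin{assumption}[Data]\label{ass:data}
Fix $R,\sigma>0$. The pairs $(u_n,y_n)$ are iid copies of $(u,\cG(u)+\eta)$, where $u\sim\nu$, $\norm\cG_\cH\le R$, $\E[\eta\mid u]=0$, and $\E[\norm\eta_\cY^2\mid u]\le\sigma^2$.
\end{assumption}
As in \cite{LN}, the noise may depend on the input. Our upper bounds use no higher moments. Our lower bounds use conditionally Gaussian or bounded noise, so they also apply under the subexponential assumption of \cite{LN}.

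\subsection{Exact minimax risk}
The \emph{minimax risk} is
\[
\MR_N=\inf_{\hat\cG}\ \sup_{\cG,\eta}\ \E\norm{\hat\cG-\cG}_{L^2_\nu}^2 .
\]
The supremum is over Assumption~\ref{ass:data}. The infimum is over all estimators, which may be randomized and may use $\varphi,\mu,\nu,R,\sigma$. Define the \emph{nuclear modulus}
\begin{equation}\label{eq:omega}
\omega_N=\sup_F\ \frac{\norm{\iota F}_*^2}{R^{-2}\norm F_*^2+N\sigma^{-2}\,\E_{u\sim\nu}\norm{X(u)F}_*^2},
\end{equation}
where $F$ ranges over the nonzero linear maps $\R^\ell\to\cH$, for all $\ell$. Thus $F$ is a finite list of candidate operators. Its nuclear norm is measured in $L^2_\nu$, in $\cH$, and in $\cY$ after evaluation at one input.

\begin{theorem}[Exact minimax risk]\label{thm:main}
The following hold for every $(\varphi,\mu,\nu)$.
\begin{enumerate}[label=(\roman*)]
\item For all $N$, \ $\frac1{10}\omega_N\le\MR_N\le(1+R^2/\sigma^2)\,\omega_N$.
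\item For all $N$ and $\eps\in(0,\frac12]$, \ $|\MR_N-\omega_N|\le C(\eps\,\omega_N+\eps^{-3}N^{-1})$, where $C$ depends only on $R$ and $\sigma$.
\item $\lim_{N\to\infty}\MR_N/\omega_N=1$.
\end{enumerate}
\end{theorem}

\paragraph{Consequences.}
As $N\to\infty$, the quantity $N\omega_N/\sigma^2$ increases to
\begin{equation}\label{eq:D}
D=\sup_{\iota F\ne0}\frac{\norm{\iota F}_*^2}{\E\norm{X(u)F}_*^2}\in[1,\infty].
\end{equation}
Hence $N\MR_N\to\sigma^2D$, and the rate is parametric if and only if $D<\infty$. The next result compares a label with scalar observations. Let
\[
\Pi(n)=\min_{a\ge0}\Bigl\{R^2a^2+\frac{\sigma^2}n\sum_j\bigl(1-a\lambda_j^{-1/2}\bigr)_+^2\Bigr\}
\]
be Pinsker's value \cite{Pin} for $n$ scalar observations and the spectrum of $\cK$.

\begin{corollary}[The worth of one label]\label{cor:worth}
It holds that $\omega_N\le\Pi(N)$. If $p=\dim(\cY)<\infty$, then also $\omega_N\ge\Pi(Np)$.
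\end{corollary}
A label is therefore worth between $1$ and $p$ scalar observations. The upper bound gives the usual fast rate $N^{-b/(b+1)}$ when $\lambda_j\lesssim j^{-b}$. Sect.~\ref{sec:local} shows that it can be far from the truth when $p=\infty$.

The estimators behind Thm.~\ref{thm:main} can be made into RFMs by orthogonal projection onto the span of $M$ independent features. This adds at most $R^2/M$ to the risk, by the Monte Carlo bound for $\cG$. However, these estimators require $\nu$.

\subsection{Optimal training without the input distribution}
\begin{definition}[Operator norm training]\label{def:alg}
Fix $N\ge2$ and $\eps\in(0,\frac12]$. Set $M_0=\lceil6\eps^{-4}N\log N\rceil$ and $\tau=6\eps^{-2}N^{-1}\log N$. Draw $M_0$ features and equip $\R^{M_0}$ with $\norm\cdot_{M_0}$. Let $X_n\alpha=\Phi(u_n;\alpha)$ and $Q=(N^{-1}\sum_nX_n^*X_n+\tau)^{1/2}$.
\begin{enumerate}
\item Choose linear maps $A_n\colon\cY\to\R^{M_0}$ that minimize
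\begin{equation}\label{eq:program}
R^2\Bigl\lVert\frac1N\sum_{n=1}^NA_nX_n-Q\Bigr\rVert^2+\frac{\sigma^2}{N^2}\sum_{n=1}^N\norm{A_n}^2 .
\end{equation}
\item Let $\hat\alpha$ minimize $\norm{Q\alpha-N^{-1}\sum_nA_ny_n}_{M_0}$ subject to $\norm\alpha_{M_0}\le2R$.
\item Keep a uniformly random subset of $M\le M_0$ features with their coefficients $\hat\alpha_m$. Call the resulting RFM $\hat\Phi$.
\end{enumerate}
\end{definition}
In \eqref{eq:program}, each $A_n$ may be taken to vanish on the orthogonal complement of the range of $X_n$. Step 1 is then a semidefinite program whose size is polynomial in $N$ and $1/\eps$ and independent of $p$. We select the minimizer of least Hilbert--Schmidt norm.

\begin{theorem}[Distribution-free training]\label{thm:alg}
There is $C=C(R,\sigma)$ such that, for every $(\varphi,\mu,\nu)$,
\[
\sup_{\cG,\eta}\E\norm{\hat\Phi-\cG}_{L^2_\nu}^2\le(1+C\eps)\,\omega_N+\frac{C\log N}{\eps^3N}+\frac{4R^2}M .
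\]
\end{theorem}
For example, take $\eps=1/\log N$. Then $\hat\Phi$ is minimax with the exact constant whenever $N\omega_N/\log^4N\to\infty$ and $M\omega_N\to\infty$. For the minimax rate, $M\simeq1/\omega_N$ retained features suffice in this case. The additive logarithmic term cannot be avoided by any method, even if a large leading constant is allowed.

\begin{proposition}[The price of not knowing $\nu$]\label{prop:log}
Let $R=\sigma=1$. There is a pair $(\varphi,\mu)$ with the following property. For each $\Lambda\ge1$ there is $c>0$ such that, for all large $N$, every estimator that does not use $\nu$ has worst-case risk at least $\Lambda\omega_N+cN^{-1}\log N$ for some $\nu$.
\end{proposition}

\subsection{Convergence rates for local operators}\label{sec:local}
A local operator $\cG(u)(x)=g(u(x))$ describes a constitutive law or reaction term observed through whole fields. Let $\cX=C([0,1]^m;\R^d)$, $\cY=L^2([0,1]^m)$, and $\T=\R/2\pi\mathbb Z$. For $s>d/2$, take the random Fourier features
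\begin{equation}\label{eq:rff}
\varphi(u;\xi,\beta)(x)=\cos(\xi\cdot u(x)+\beta),
\end{equation}
where $\beta$ is uniform on $\T$ and $\xi\in\mathbb Z^d$ is independent of it, with probabilities proportional to $(1+|\xi|^2)^{-s}$. Then $\cH$ consists of the local operators with \emph{profile} $g\in H^s(\T^d)$, and its norm is a multiple of $\norm g_{H^s}$.

Let $u=z+v$, where $v$ is a random field and $z\in\R^d$ is an independent constant shift. Assume that $z$ modulo $2\pi$ has a continuous positive density, as a nondegenerate Gaussian does. Values of $u$ and $v$ are read in $\T^d$.

\begin{theorem}[Local operators]\label{thm:local}
Let $0\le k\le d$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the expected number of balls of radius $h$ needed to cover the range of $v$ is $O(h^{-k})$. Then $\MR_N\gtrsim N^{-2s/(2s+d-k)}$.
\item Suppose that there are a constant $C$ and a jointly measurable set $E=E(v)\subset[0,1]^m$ with $\E|E|>0$ such that $|E\cap v^{-1}(B)|\le Ch^k$ for all $h$ and all balls $B$ of radius $h$. Then $\MR_N\lesssim N^{-2s/(2s+d-k)}$.
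\item Suppose that $z$ is uniform and that the image of Lebesgue measure under $v$ almost surely has a density $\varrho_v$ with respect to normalized Haar measure. Then
\[
\lim_{N\to\infty}N\MR_N=\sigma^2\Big/\,\E\Bigl[\Bigl(\int_{\T^d}\sqrt{\varrho_v}\Bigr)^2\Bigr].
\]
\end{enumerate}
\end{theorem}
For uniform $z$, the eigenvalues of $\cK$ do not depend on $v$ at all. Yet the rate ranges from $N^{-2s/(2s+d)}$, for $v=0$, to $N^{-1}$. No bound in terms of eigenvalues can therefore be sharp in general.

\begin{example}[Smooth fields]\label{ex:smooth}
Let $v$ be $C^1$ with $\E\norm{\nabla v}_\infty^m<\infty$. Then (i) holds with $k=\min(m,d)$. Suppose that, with positive probability, $\nabla v$ has rank $k$ somewhere. Near such a point, $k$ components of $v$ and $m-k$ coordinates form a $C^1$ chart. By countability, some fixed rational cube and constant $C$ satisfy the bound in (ii) with positive probability. Take $E$ to be this cube on that event and empty otherwise. It follows that
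\[
\MR_N\simeq N^{-2s/(2s+(d-m)_+)} .
\]
\end{example}

\subsection{Suboptimality of ridge regression}
RF-RR misses the minimax rate already for $d=m=1$.

\begin{theorem}[RF-RR is suboptimal]\label{thm:ridge}
In the setting of Sect.~\ref{sec:local}, let $d=m=1$. Suppose that, almost surely, $v\in C^2[0,1]$ and $v'\ne0$ almost everywhere. Suppose that a measurable $x_0=x_0(v)\in[0,1)$ satisfies $v'(x_0)=0\ne v''(x_0)$ with positive probability. Then $\MR_N\simeq N^{-1}$. However, there is $c>0$ such that for all large $N$, all $M$, and all $\lambda>0$, the RF-RR estimator satisfies
\[
\sup_{\cG,\eta}\E\norm{\Phi(\cdot;\hat\alpha)-\cG}_{L^2_\nu}^2\ge c\,N^{-4s/(4s+1)} .
\]
The noise may be taken bounded by $\sigma$, and independent of $u$ if $x_0$ is deterministic.
\end{theorem}
The hypotheses hold with $x_0=0$ for every Gaussian field $u=\sum_{j\ge0}c_j\xi_j\cos(\pi jx)$ with iid standard normal $\xi_j$, $c_j>0$, and $\sum_jj^2c_j<\infty$. This includes smooth Mat\'ern fields with Neumann boundary conditions. The reason for the loss is that the square loss weights each value of $u$ by the amount of space in which it is taken. Values near a critical point are weighted heavily, although the noise there may be perfectly correlated.

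A better regularizer cannot always repair this. Call an estimator \emph{square-loss based} if it depends on the labels only through the function $\theta\mapsto\sum_n\ip{\varphi(u_n;\theta)}{y_n}_\cY$. It may use the inputs, $\nu$, and independent randomness freely. This covers RF-RR, kernel ridge regression, spectral filters, full-batch gradient descent, and least squares with any penalty that does not depend on the labels.

\begin{theorem}[The square loss discards information]\label{thm:ls}
For every $b>1$ there is $(\varphi,\mu,\nu)$ with $\lambda_j\simeq j^{-b}$ and $\MR_N\le4\sigma^2/N$ such that every square-loss based estimator has worst-case risk at least $cN^{-b/(b+1)}$ for large $N$. Here $c>0$ depends only on $b,R,\sigma$.
\end{theorem}
As $b\downarrow1$, the lower bound approaches the rate $N^{-1/2}$ of \cite{LN}. That analysis is then essentially sharp for its algorithm, while the optimal risk is its square.

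\section{Proof outline for the main theorem}\label{sec:proof}
In this section, $C$ depends only on $R$ and $\sigma$.

\subsection{Duality}
A \emph{weight} is a family of operators $A(u)\colon\cY\to L^2_\nu$, strongly measurable in $u$, with $\E\norm{A(u)}^2<\infty$. The estimator $N^{-1}\sum_nA(u_n)y_n$ has bias operator
\[
B=\iota-\E[A(u)X(u)] .
\]
The worst admissible noise points in the direction that $A(u)$ amplifies most. The variance is therefore governed by the operator norm of $A(u)$, whereas eigenvalue bounds use its Hilbert--Schmidt norm. The nuclear norms in \eqref{eq:omega} arise by duality, much as the modulus of continuity does for linear functionals \cite{Don}.

\begin{lemma}[Duality]\label{lem:dual}
It holds that
\[
\omega_N=\min_A\bigl\{R^2\norm B^2+\sigma^2N^{-1}\E\norm{A(u)}^2\bigr\}.
\]
The expression in braces is at least $\omega_N$ also if $A$ depends on auxiliary randomness. If $D<\infty$, there is a weight with $B=0$ and $\E\norm{A(u)}^2\le D$.
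\end{lemma}

\subsection{Bounding the risk from below}
We use the van Trees inequality \cite{GL}, a known route to Pinsker's bound \cite{BL}. Given $F$, the noise covariance at $u$ is chosen proportional to $(X(u)FF^*X(u)^*)^{1/2}$. The trace of the Fisher information of one label is then exactly $\sigma^{-2}\norm{X(u)F}_*^2$.

\begin{proposition}[Lower bounds]\label{prop:lower}
For every $F\ne0$ and every integer $k\ge1$,
\begin{align}
\MR_N&\ge\frac{\norm{\iota F}_*^2}{10R^{-2}\norm F_*^2+N\sigma^{-2}\E\norm{X(u)F}_*^2},\label{eq:low1}\\
\sqrt{\omega_N}&\le\sqrt{(1+9k^{-1/2})\MR_N}+\sigma\sqrt{k/N}.\label{eq:low2}
\end{align}
\end{proposition}

\subsection{Bounding the risk from above}
For the optimal weight, the randomness of the inputs causes an error that can be as large as that due to the noise. This would spoil the constant. But the error is described by a known Hilbert--Schmidt operator, which is small in operator norm after a few directions are removed. These directions are estimated separately at parametric cost.

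\begin{proposition}[Upper bounds]\label{prop:upper}
For $\eps\in(0,\frac12]$,
\[
\MR_N\le(1+R^2/\sigma^2)\omega_N\qquad\text{and}\qquad\MR_N\le(1+C\eps)\omega_N+C\eps^{-3}N^{-1}.
\]
If $D<\infty$, then $\limsup_NN\MR_N\le\sigma^2D$.
\end{proposition}

\subsection{Combining the bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from \eqref{eq:low1} and Prop.~\ref{prop:upper}. Squaring \eqref{eq:low2} with $k=\lceil\eps^{-2}\rceil$ gives
\[
\omega_N\le(1+\eps)(1+9\eps)\MR_N+C\eps^{-3}N^{-1}.
\]
Together with Prop.~\ref{prop:upper}, this proves (ii). If $D=\infty$, then $N\omega_N\to\infty$ and (ii) implies (iii). If $D<\infty$, let $N\to\infty$ in \eqref{eq:low1} with $F$ fixed, and then optimize over $F$. This gives $\liminf N\MR_N\ge\sigma^2D=\lim N\omega_N$. Prop.~\ref{prop:upper} supplies the reverse inequality.
\end{proof}

\section{Conclusion}\label{sec:concl}
The difficulty of learning with vector-valued random features is measured exactly by the nuclear modulus. A convex training procedure approaches it without knowledge of the input distribution, and ridge regression can miss it by a power of the sample size.

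The results concern targets in the RKHS, known bounds $R$ and $\sigma$, and the worst noise of a given variance. They do not describe the noise-free limit, or the further gain available when the noise covariance is known. Definition~\ref{def:alg} also uses about $N\log N$ features during training and is much more expensive than RF-RR. It would be useful to find a cheap reweighting of the square loss with the same guarantee.

\begin{thebibliography}{99}\small
\bibitem{BL} E.~Belitser and B.~Levit. On minimax filtering over ellipsoids. \emph{Math. Methods Statist.} 4, 1995.
\bibitem{BFN} S.~Brugiapaglia, N.~R. Franco, and N.~H. Nelsen. A short tour of operator learning theory: Convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.
\bibitem{CRT} E.~Cand\`es, J.~Romberg, and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 2006.
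\bibitem{CDV} A.~Caponnetto and E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{Don} D.~Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.
\bibitem{Efr} S.~Efromovich. On nonparametric regression for iid observations in a general setting. \emph{Ann. Statist.} 24, 1996.
\bibitem{GL} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.} 1, 2018.
\bibitem{LN} S.~Lanthaler and N.~H. Nelsen. Error bounds for learning with vector-valued random features. \emph{NeurIPS}, 2023. arXiv:2305.17170.
\bibitem{LMMG} Z.~Li, D.~Meunier, M.~Mollenhauer, and A.~Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. \emph{J. Mach. Learn. Res.} 25, 2024.
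\bibitem{Lu} W.~Lu, J.~Ding, H.~Zhang, and Q.~Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915, 2024.
\bibitem{Meu} D.~Meunier, Z.~Shen, M.~Mollenhauer, A.~Gretton, and Z.~Li. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778, 2024.
\bibitem{NS} N.~H. Nelsen and A.~M. Stuart. Operator learning using random features: A tool for scientific computing. \emph{SIAM Rev.} 66, 2024.
\bibitem{NM} M.~Nguyen and N.~M\"ucke. Random features for operator-valued kernels: Bridging kernel methods and neural operators. arXiv:2603.00971, 2026.
\bibitem{PWX} R.~Pathak, M.~Wainwright, and L.~Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.
\bibitem{Pin} M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 1980.
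\bibitem{RR} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. \emph{NeurIPS}, 2008.
\bibitem{RuRo} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. \emph{NeurIPS}, 2017.
\bibitem{Tro} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{Wang} C.~Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.
\end{thebibliography}

\appendix
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Concentration of measure}
The two known results in this section are used only for Thm.~\ref{thm:alg}.

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_n$ be iid positive semidefinite operators on a separable Hilbert space, with $\tr Z_1\le1$, mean $\Sigma$, and average $\bar Z$. For $\tau>0$ and $\eps\in(0,\frac12]$,
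\[
-\eps(\Sigma+\tau)\preceq\bar Z-\Sigma\preceq\eps(\Sigma+\tau)
\]
except with probability $8(1+\tau^{-1})\exp(-\eps^2n\tau/3)$.
\end{lemma}
\begin{proof}
We use \cite[Thm.~7.7.1]{Tro}. If $Y_i$ are independent centered symmetric matrices with $Y_i\preceq L$ and $\sum_i\E Y_i^2\preceq V$, then for $t\ge\norm V^{1/2}+L/3$,
\[
\Pr\Bigl\{\lambda_{\max}\Bigl(\sum_iY_i\Bigr)\ge t\Bigr\}\le\frac{4\tr V}{\norm V}\exp\Bigl(-\frac{t^2/2}{\norm V+Lt/3}\Bigr).
\]
Let $W_i$ be the compression of $(\Sigma+\tau)^{-1/2}Z_i(\Sigma+\tau)^{-1/2}$ to a finite-dimensional subspace. Then $\tr W_i\le1/\tau$ and $\E W_i\preceq I$. Take $Y_i=\pm(W_i-\E W_i)/n$ and $L=1/(n\tau)$. Let $V$ be $L\,\E W_1$ with its top eigenvalue raised to $L$, so that $\tr V/\norm V\le1+1/\tau$. The choice $t=\eps$ is admissible if $\eps^2n\tau\ge6$, and otherwise the claim is trivial. Finally, let the subspace increase.
\end{proof}

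\begin{lemma}[{\cite[Lemmas 4.3 and D.3]{LN}}]\label{lem:LN}
Let $\cG=\E_\theta[\alpha(\theta)\varphi(\cdot;\theta)]$ with $\norm\alpha_{L^2_\mu}=\norm\cG_\cH\le R$, and let $\lambda>0$. Set $\alpha^\star_m=\alpha(\theta_m)$ if $|\alpha(\theta_m)|\le\lambda^{-1/2}\norm\cG_\cH$, and $\alpha_m^\star=0$ otherwise. If $M\ge\lambda^{-1}\log(4/\delta)$, then with probability at least $1-2\delta$,
\[
\frac1N\sum_n\norm{\cG(u_n)-\Phi(u_n;\alpha^\star)}_\cY^2\le81\lambda R^2,\qquad\norm{\alpha^\star}_M^2\le R^2(1+4x+\sqrt{2x}),
\]
where $x=\log(2/\delta)/(\lambda M)$.
\end{lemma}
The truncation changes $\alpha$ by at most $\sqrt\lambda R$ in $L^1_\mu$. Hence these coefficients also satisfy
\begin{equation}\label{eq:mc}
\E\norm{\cG-\Phi(\cdot;\alpha^\star)}_{L^2_\nu}^2\le R^2(\lambda+M^{-1}).
\end{equation}

\section{Proofs for section~\ref{sec:main}}
\subsection{Comparison with scalar observations}
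\begin{proof}[Proof of Corollary~\ref{cor:worth}]
Let $e_j$ be orthonormal eigenfunctions of $\cK$. Let $a$ be the minimizer in $\Pi(n)$ and put $T_j=(1-a\lambda_j^{-1/2})_+$. Then $a>0$, only finitely many $T_j$ are nonzero, and stationarity gives $\sum_jT_j\lambda_j^{-1/2}=nR^2a/\sigma^2$.

For the upper bound take $n=N$ and $A(u)y=\sum_jT_j\ip y{e_j(u)}e_j$. Then $\norm B\le a$ and $\E\norm A^2\le\E\norm A_\HS^2=\sum_jT_j^2$. Apply Lem.~\ref{lem:dual}.

For the lower bound take $n=Np$, and let $F$ have the orthogonal columns $T_j\lambda_j^{-1}\iota^*e_j$. Then
\[
\norm F_*=\frac{nR^2a}{\sigma^2},\qquad\norm{\iota F}_*=\sum_jT_j=\sum_jT_j^2+a\sum_jT_j\lambda_j^{-1/2}=\frac{n\Pi(n)}{\sigma^2}.
\]
Moreover, $\E\norm{X(u)F}_*^2\le p\,\E\norm{X(u)F}_\HS^2=p\sum_jT_j^2$. The denominator in \eqref{eq:omega} is thus at most $n^2\Pi(n)/\sigma^4$, and the ratio is at least $\Pi(n)$.
\end{proof}

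\subsection{Training without the input distribution}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $S\colon\R^{M_0}\to L^2_\nu$ be the map $\alpha\mapsto\Phi(\cdot;\alpha)$, and let $\Sigma=S^*S$. Given the features, the operators $X_n^*X_n$ are iid with mean $\Sigma$ and trace at most one. Likewise, $SS^*$ is an average of $M_0$ iid operators with mean $\cK$ and trace at most one. Take $\alpha^\star$ from Lem.~\ref{lem:LN} with $\lambda=\eps^2/N$ and $\delta=1/N$, so that $x\le\eps^2/3$. Put $r=\cG-S\alpha^\star$. Let $\cE$ be the event that
\begin{gather}
(1-\eps)(\Sigma+\tau)\preceq Q^2\preceq(1+\eps)(\Sigma+\tau),\qquad SS^*\preceq(1+\eps)\cK+\eps^2/N,\label{eq:good1}\\
\norm{\alpha^\star}_{M_0}\le(1+\eps)R,\qquad\sum_n\norm{r(u_n)}_\cY^2\le81\eps^2R^2.\label{eq:good2}
\end{gather}
It depends only on the inputs and features. By Lem.~\ref{lem:conc}, with parameters $\tau$ and $\eps/N$, and by Lem.~\ref{lem:LN}, we have $\Pr(\cE^c)\le C/(\eps N)$.

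\emph{Step 1: the value of the program.} Let $J$ be the minimum of \eqref{eq:program}. Let $A(\cdot)$ be the optimal weight of Lem.~\ref{lem:dual}, with bias operator $B$. Define $Tg=\E[A(u)g(u)]$ on $L^2_\nu$. Then $(I-T)\iota=B$ and $\norm T^2\le\E\norm A^2\le N\omega_N/\sigma^2$. On $\cE$, the second part of \eqref{eq:good1} gives
\begin{equation}\label{eq:TS}
\norm{(T-I)S}\le(1+\eps)\norm B+\eps\bigl(\sqrt{\omega_N}/\sigma+N^{-1/2}\bigr).
\end{equation}
The operator $\Delta=N^{-1}\sum_nA(u_n)X_n-TS$ is a centered average, given the features. Since $\norm{X_n}_\HS\le1$, it satisfies $\E\norm\Delta_\HS^2\le\omega_N/\sigma^2$.

Write $Q=US+V$ with $U=Q(\Sigma+\tau)^{-1}S^*$ and $V=\tau Q(\Sigma+\tau)^{-1}$. On $\cE$, $\norm U^2\le1+\eps$ and $\norm V^2\le(1+\eps)\tau$. Let $P$ project onto the top $k=\lceil\eps^{-2}\rceil$ left singular vectors of $U\Delta$, so that $\norm{(I-P)U\Delta}\le\eps\norm{U\Delta}_\HS$. Consider the candidate
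\[
A_n'=(I-P)UA(u_n)+PQ^{-1}X_n^* .
\]
It satisfies
\[
\frac1N\sum_nA'_nX_n-Q=(I-P)\bigl(U\Delta+U(T-I)S-V\bigr)-\tau PQ^{-1}.
\]
We have $\norm{\tau Q^{-1}}^2\le\tau$ and $N^{-1}\sum_n\norm{PQ^{-1}X_n^*}_\HS^2\le k$. Squared operator norms are subadditive for operators with orthogonal ranges. Hence, on $\cE$,
\[
J\le(1+\eps)\Bigl[R^2\bigl(\eps\norm\Delta_\HS+\norm{(T-I)S}+\sqrt\tau\bigr)^2+\frac{\sigma^2}{N^2}\sum_n\norm{A(u_n)}^2\Bigr]+R^2\tau+\frac{\sigma^2k}N .
\]
By \eqref{eq:TS}, the sum in round brackets is at most $(1+\eps)\norm B+Z$, where $\E Z^2\le C(\eps^2\omega_N+\tau)$. Using $(a+b)^2\le(1+\eps)a^2+(1+\eps^{-1})b^2$ and Lem.~\ref{lem:dual}, we obtain
\begin{equation}\label{eq:J}
\E[J\mathbf 1_\cE]\le(1+C\eps)\omega_N+C\tau/\eps .
\end{equation}

\emph{Step 2: the risk.} For the minimizing $A_n$, write the two terms of \eqref{eq:program} as $R^2b^2$ and $\sigma^2v^2$, with $b,v\ge0$. Put $z=N^{-1}\sum_nA_ny_n$. Then
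\[
z-Q\alpha^\star=\Bigl(\frac1N\sum_nA_nX_n-Q\Bigr)\alpha^\star+\frac1N\sum_nA_nr(u_n)+\frac1N\sum_nA_n\eta_n .
\]
Condition on the inputs and features. On $\cE$, \eqref{eq:good2} and Cauchy--Schwarz give
\[
\E_\eta\norm{z-Q\alpha^\star}^2\le\bigl((1+\eps)Rb+9\eps Rv\bigr)^2+\sigma^2v^2\le(1+C\eps)J .
\]
The vector $Q\hat\alpha$ is the projection of $z$ onto a closed convex set containing $Q\alpha^\star$. Therefore
\[
(1-\eps)\norm{S(\hat\alpha-\alpha^\star)}^2\le\norm{Q(\hat\alpha-\alpha^\star)}^2\le\norm{z-Q\alpha^\star}^2 .
\]
By \eqref{eq:mc}, $\E\norm r^2\le2\eps^2R^2/N$. Off $\cE$, we use $\norm{S\hat\alpha-\cG}\le3R$. With \eqref{eq:J}, these bounds give
\[
\E\norm{S\hat\alpha-\cG}^2\le(1+C\eps)\omega_N+C\tau/\eps.
\]
Finally, $\hat\Phi$ is the mean of $M$ vectors sampled without replacement from $\{\hat\alpha_m\varphi(\cdot;\theta_m)\}$. Its conditional mean is $S\hat\alpha$, and its conditional variance is at most $\norm{\hat\alpha}_{M_0}^2/M\le4R^2/M$.
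\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\cX=\mathbb N$, $\cY=\R$, and $\varphi(u;\theta)=\theta_u$ with iid signs $\theta_u$. Then $\cH=\ell^2$ and the eigenvalues of $\cK$ are the point masses of $\nu$. Fix an integer $k\ge16\Lambda+8$. Put $d=\lceil8k(1+\log k)N/\log N\rceil$. For $j\le d$, let $\nu_j$ give mass $k/d$ to $j$ and spread the rest evenly over the other points of $\{1,\dots,d\}$. Cor.~\ref{cor:worth}, with $a^2=1/d$, gives $\omega_N\le1/d+1/N\le2/d$ for large $N$.

Use standard Gaussian noise. Let $P_j$ be the law of the data under $\nu_j$ and $\cG=\mathbf 1_{\{j\}}$. Let $P_0$ be their law under the uniform distribution and $\cG=0$. For large $N$,
\[
\mathrm{KL}(P_j\,\|\,P_0)\le N(k/d)(\log k+\tfrac12)\le\tfrac14\log d .
\]
Let $E_j$ be the event that the set $\{i\le d:\hat\cG(i)>\frac12\}$ contains $j$ and has at most $2k+1$ elements. Every point has $\nu_j$-mass at least $1/(2d)$, so outside $E_j$ the squared error under $P_j$ is at least $k/(4d)$. Since $\sum_jP_0(E_j)\le2k+1$, some $j$ has $P_0(E_j)\le(2k+1)/d$. The data processing inequality yields
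\[
P_j(E_j)\le\frac{\frac14\log d+\log2}{\log(d/(2k+1))}\le\frac12 .
\]
The risk is thus at least $k/(8d)\ge\Lambda\omega_N+1/d$.
\end{proof}

\subsection{Local operators}
Write $u_\#$ for the image of a measure under $u$, and $f_z$ for the density of $z$. The measure $\E[u_\#dx]$ has the continuous positive density $\varrho=\E\int f_z(\cdot-v(x))\,dx$. A local operator with profile $g$ has squared $L^2_\nu$ norm $\int g^2\varrho\simeq\norm g_{L^2}^2$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We use normalized Haar measure on $\T^d$. Partition $\T^d$ into $L^d$ equal cubes, with $L\simeq N^{1/(2s+d-k)}$. By Thm.~\ref{thm:main}, it suffices to study $\omega_N$.

(i) Let the columns of $F$ have as profiles the rescaled copies of a fixed smooth bump of height one, one in each cube. Their $L^2$ norms are of order $L^{-d/2}$ and their $H^s$ norms are $O(L^{s-d/2})$. The supports are disjoint, so $\norm{\iota F}_*^2\simeq L^d$ and $\norm{X(u)F}_\HS\le1$. Also $\norm F_*^2\lesssim L^{d+2s}$. The rank of $X(u)F$ is at most the number of cubes that meet the range of $u$. Hence $\E\norm{X(u)F}_*^2\lesssim L^k$, and
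\[
\omega_N\gtrsim L^d/(L^{d+2s}+NL^k)\simeq L^{-2s}.
\]

(ii) Let $\Pi_L$ be the Fourier projection onto $|\xi|_\infty\le L$. Let $Ay$ be the local operator with profile
\[
\Pi_L\bigl[u_\#(\mathbf 1_Ey\,dx)\bigr]\big/\bigl(f_z(z)\,\E|E|\bigr).
\]
If $y=g\circ u$, integrating first in $z$ shows that the expected profile is $\Pi_Lg$. Thus $\norm B\lesssim L^{-s}$. For a trigonometric polynomial $t$ of degree $L$, the hypothesis and the Marcinkiewicz--Zygmund inequality give
\[
\int_E|t\circ u|^2\,dx\lesssim L^{-k}\sum_{\text{cubes }I}\sup_I|t|^2\lesssim L^{d-k}\norm t_{L^2}^2 .
\]
By duality, $\norm A^2\lesssim L^{d-k}$. Lem.~\ref{lem:dual} gives $\omega_N\lesssim L^{-2s}+L^{d-k}/N$.

(iii) Put $H(v)=\int\sqrt{\varrho_v}$ and $\varrho_u=\varrho_v(\cdot-z)$. We show that $D=1/\E H^2$. Let $\mathbf g\colon\R^\ell\to L^2(\T^d)$ list the profiles of $F$. Equality of Gram matrices gives $\norm{\iota F}_*=\norm{\mathbf g}_*$ and $\norm{X(u)F}_*=\norm{\sqrt{\varrho_u}\,\mathbf g}_*$. The average of $\sqrt{\varrho_u}$ over $z$ is the constant $H(v)$. Jensen's inequality therefore gives $\E\norm{X(u)F}_*^2\ge\E H^2\,\norm{\iota F}_*^2$, that is, $D\le1/\E H^2$.

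For fixed $\ell$, the numerator and denominator in \eqref{eq:D} are continuous in the $L^2$ norms of the profiles. By density, we may use as profiles the indicators of the $\ell$ cubes of a dyadic partition. Then $\norm{\iota F}_*=\sqrt\ell$ and $\norm{X(u)F}_*=\sqrt\ell\int(\varrho_u^{(\ell)})^{1/2}$, where $\varrho_u^{(\ell)}$ is the cubewise average of $\varrho_u$. This integral is at most one. It tends to $H(v)$, since $\varrho^{(\ell)}_u\to\varrho_u$ in $L^1$. Dominated convergence gives $D\ge1/\E H^2$.
\end{proof}

\subsection{Suboptimality of ridge regression}
\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
The chart argument of Ex.~\ref{ex:smooth} and Thm.~\ref{thm:local}(ii) give $\MR_N\lesssim1/N$. The reverse bound holds because $D\ge1$. In the rest of the proof, densities refer to Lebesgue measure on $\T$, and $\norm\cdot$ is the $L^2(\T)$ norm. No constant depends on $M$ or $\lambda$.

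\emph{Step 1: the estimator.} Since $u'\ne0$ almost everywhere, $u_\#dx$ has a density $\varrho_u$. Put $\hat\varrho=N^{-1}\sum_n\varrho_{u_n}$. The law of large numbers in $L^1$ gives $\E\norm{\hat\varrho-\varrho}_{L^1}\to0$.

On the range of $u$ we have $\varrho_u\ge1/\norm{v'}_\infty$. Choose $\Lambda$ such that, with positive probability, $\norm{v'}_\infty\le\Lambda$ and the range has length at least $1/\Lambda$. Cover $\T$ by finitely many arcs of length $1/(2\Lambda)$. Because of the shift $z$, each arc lies in such a range with positive probability. Hence there is $c_0>0$ such that $\hat\varrho\ge c_0$ almost everywhere, with probability tending to one.

Let $w$ be the density of $N^{-1}\sum_n(u_n)_\#(y_n\,dx)$. If $g_\alpha$ is the profile of $\Phi(\cdot;\alpha)$, then RF-RR minimizes $\int g_\alpha^2\hat\varrho-2\int g_\alpha w+\lambda\norm\alpha_M^2$. Its profile is $\cT w$ for a linear map $\cT$ depending only on the inputs and features. Testing the optimality condition against the minimizer gives $\int(\cT w)^2\hat\varrho\le\int w\,\cT w$. So, if $\hat\varrho\ge c_0$, then for every $w\in L^1$,
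\begin{equation}\label{eq:contract}
\norm{\cT w}^2\le c_0^{-1}\int w^2/\hat\varrho\le c_0^{-2}\norm w^2 .
\end{equation}

\emph{Step 2: the noise.} Let $h=2\pi/L$ with an integer $L\simeq N^{2/(4s+1)}$. Fix $\psi\in C_c^\infty(1,2)$ with $L^2$ norm $\sigma$. With an independent random sign $\zeta$, set
\[
\eta(x)=\zeta\,h^{-1/4}\psi\bigl((x-x_0)/\sqrt h\bigr).
\]
Let $\zeta_nw_n$ be the density of $(u_n)_\#(\eta_n\,dx)$. For a target with profile $g$, we have $w=\hat\varrho g+N^{-1}\sum_n\zeta_nw_n$, and thus
\begin{equation}\label{eq:bv}
\E\norm{g-\cT w}^2=\E\norm{g-\cT(\hat\varrho g)}^2+N^{-2}\sum_n\E\norm{\cT w_n}^2 .
\end{equation}

Choose $\kappa\ne0$ in the support of the law of $v''(x_0)/2$ restricted to $\{v'(x_0)=0\}$, and let $q_0(t)=\kappa t^2$. For $q$ near $q_0$ in $C^1[1,2]$, the density of $q_\#(\psi\,dt)$ is $\Psi_q=(\psi/|q'|)\circ q^{-1}$. It depends continuously on $q$ in $L^2(\R)$. Define functions on $\T$ by
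\[
g_j=h^{-1/2}\Psi_{q_0}(\cdot/h-j),\qquad j=1,\dots,L .
\]
For small $h$, their norm is a constant $\gamma>0$, and $\norm{g_j}_{H^s}\lesssim h^{-s}$ and $L^{-1}\sum_jg_j^2\lesssim1$.

Let $E_j$ be the event that $x_0+2\sqrt h\le1$ and that $q(t)=(u(x_0+\sqrt h\,t)-jh)/h$, modulo $L$, is within $\delta$ of $q_0$ in $C^1[1,2]$. For $\delta<\frac12$ these events are disjoint. If sample $n$ lies in $E_j$, then $h^{1/4}w_n=h^{-1/2}\Psi_q(\cdot/h-j)$. We can therefore fix $\delta$, independently of $h$, so that in this case
\begin{equation}\label{eq:close}
\norm{h^{1/4}w_n-g_j}\le\gamma c_0/(2\norm\varrho_\infty).
\end{equation}
By Taylor's theorem, $(v(x_0+\sqrt h\,t)-v(x_0))/h$ is defined and within $\delta/2$ of $q_0$ with probability bounded below as $h\to0$. Given $v$, the shift $z$ places $u(x_0)$ within $\delta h/2$ of $jh$ with probability $\gtrsim h$. Hence $\Pr(E_j)\gtrsim h$. Since $Nh\gtrsim N^{1/3}$, Chernoff's bound shows that every $E_j$ contains at least $cN/L$ samples, with probability tending to one. Let $\cE$ be the intersection of this event with $\{\hat\varrho\ge c_0\}$.

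\emph{Step 3: bias against variance.} Put $\varrho_j=\varrho(jh)$. If sample $n$ lies in $E_j$, write
\[
g_j=\bigl[g_j-\cT(\hat\varrho g_j)\bigr]+\cT\bigl((\hat\varrho-\varrho_j)g_j\bigr)+\varrho_j\cT(g_j-h^{1/4}w_n)+\varrho_jh^{1/4}\cT w_n .
\]
On $\cE$, the third term has norm at most $\gamma/2$, by \eqref{eq:contract} and \eqref{eq:close}. The ratio $|\hat\varrho-\varrho_j|/\hat\varrho$ is bounded on $\cE$. So \eqref{eq:contract} bounds the squared norm of the second term by $C\int g_j^2|\hat\varrho-\varrho_j|$. The average of these bounds over $j$ is at most $C\norm{\hat\varrho-\varrho}_{L^1}+o(1)$, by continuity of $\varrho$.

Apply the triangle inequality, square, and average over the samples in $E_j$ and then over $j$. Taking expectations gives, for large $N$,
\[
1\lesssim\frac1L\sum_j\E\norm{g_j-\cT(\hat\varrho g_j)}^2+\frac{h^{1/2}}N\sum_n\E\norm{\cT w_n}^2 .
\]
The profiles $c\,h^sg_j$ are admissible for a small constant $c$. By \eqref{eq:bv}, the right side is at most $C(h^{-2s}+Nh^{1/2})$ times the worst-case risk. Both terms in this factor are of order $N^{4s/(4s+1)}$.
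\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $\cY=\ell^2$, with basis $\{e_k\}$, and let $\cX$ be its unit ball. Take $\varphi(u;\theta)=(\theta_ku_k)_k$ with iid signs $\theta_k$. Then $\cH$ consists of the diagonal operators $\cG=\sum_kf_kE_k$, where $E_k(u)=u_ke_k$, and $\norm\cG_\cH=\norm f_{\ell^2}$. Let $a_k\propto k^{-b}$ be a probability vector and $\Pr\{J=k\}=a_k$. Let $\nu$ be the law of
\[
u=\tfrac12\Bigl(e_J+\sum_k\sqrt{a_k}\,e_k\Bigr).
\]
The $E_k$ are orthogonal in $L^2_\nu$, and the eigenvalues are $\lambda_k=\E u_k^2\in[a_k/4,a_k]$. The weight $A(u)y=\sum_k(y_k/u_k)E_k$ satisfies $A(u)X(u)=\iota$ and $\norm{A(u)}\le2$. The associated estimator has risk at most $4\sigma^2/N$.

A square-loss based estimator sees the labels only through $S_k=\sum_nu_{n,k}y_{n,k}$, $k\ge1$. Take $\eta=\sigma\xi e_J$ with $\xi$ an independent standard normal. Let $d=\lceil N^{1/(b+1)}\rceil$. Give $f_k$ independent uniform values $\pm R/\sqrt d$ for $d<k\le2d$, and set $f_k=0$ otherwise. Let $N_k$ count the samples with $J=k$. Given $f$ and the inputs, the $S_k$ are independent Gaussians with means $f_km_k$ and variances $v_k$, where
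\[
m_k=\sum_nu_{n,k}^2\le\tfrac12(Na_k+N_k),\qquad v_k\ge\sigma^2N_k/4 .
\]
For $d<k\le2d$ we have $Na_k\simeq d\to\infty$. Thus $Na_k/2\le N_k\le2Na_k$ with probability at least $\frac12$, for large $N$. On this event,
\[
f_k^2m_k^2/v_k\le18R^2Na_k/(\sigma^2d)\lesssim1.
\]
The sign of $f_k$ is then misjudged with probability bounded below, so every estimate of $f_k$ has mean squared error $\gtrsim1/d$. Apply this to the coefficient of $\hat\cG$ along $E_k$. Bessel's inequality bounds the Bayes risk below by a multiple of $\sum_{d<k\le2d}a_k/d\simeq N^{-b/(b+1)}$.
\end{proof}

\section{Proofs for section~\ref{sec:proof}}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For any weight, randomized or not, $\iota F=BF+\E[A\,X(u)F]$. Hence
\[
\norm{\iota F}_*\le\norm B\,\norm F_*+(\E\norm A^2)^{1/2}(\E\norm{X(u)F}_*^2)^{1/2}.
\]
Cauchy--Schwarz gives $\omega_N\le R^2\norm B^2+\sigma^2N^{-1}\E\norm A^2$.

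For the converse, let $\{e_j\}$ be an orthonormal basis of $L^2_\nu$. Consider pairs $(F,W)$ of finitely supported lists $F=(f_j)\subset\cH$ and $W=(w_j)\subset L^2_\nu$, indexed like this basis, with the norm
\[
\bigl(R^{-2}\norm F_*^2+N\sigma^{-2}\E\norm{W(u)}_*^2\bigr)^{1/2}.
\]
Here $W(u)$ has columns $w_j(u)\in\cY$. On the subspace where $w_j=\iota f_j$, the functional $\sum_j\ip{e_j}{\iota f_j}$ is bounded by $\norm{\iota F}_*$, so its norm is at most $\sqrt{\omega_N}$. Extend it by the Hahn--Banach theorem. By the Riesz theorem in each coordinate, the extension is
\[
\sum_j\ip{b_j}{f_j}_\cH+\sum_j\E\ip{a_j(u)}{w_j(u)}_\cY
\]
for some $b_j\in\cH$ and $a_j\in L^2_\nu$. The dual of the nuclear norm is the operator norm, and $L^2(\nu;Z)^*=L^2(\nu;Z^*)$ for a reflexive space $Z$. Restricting to the first $\ell$ coordinates therefore gives
\[
R^2\norm{(b_1,\dots,b_\ell)}^2+\sigma^2N^{-1}\E\norm{(a_1(u),\dots,a_\ell(u))}^2\le\omega_N .
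\]
By monotone convergence, $Bf=\sum_j\ip{b_j}fe_j$ and $A(u)y=\sum_j\ip{a_j(u)}ye_j$ satisfy the same bound. Agreement with the original functional says that $\iota=B+\E[A(u)X(u)]$.

If $D<\infty$, repeat the argument on lists $W$ alone, with the norm $(\E\norm{W(u)}_*^2)^{1/2}$. The functional then has norm at most $\sqrt D$, and no $b_j$ appear.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Step 1: an information inequality.} Fix $F\colon\R^\ell\to\cH$. Let $\mathsf p$ be a compactly supported $C^1$ density on $\R^\ell$, with $\norm{Ft}_\cH\le R$ on its support and $I(\mathsf p)=\int|\nabla\mathsf p|^2/\mathsf p<\infty$. We claim that
\begin{equation}\label{eq:vt}
\MR_N\ge\frac{\norm{\iota F}_*^2}{I(\mathsf p)+N\sigma^{-2}\E\norm{X(u)F}_*^2}.
\end{equation}
Draw $t\sim\mathsf p$ and put $\cG=Ft$ and $W_n=X(u_n)F$. Given $u_n$, let $\eta_n$ be centered Gaussian with covariance
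\[
\Gamma_n=\sigma^2(W_nW_n^*)^{1/2}/\norm{W_n}_* ,
\]
or zero if $W_n=0$. This noise is admissible, since $\tr\Gamma_n\le\sigma^2$. The operators $\Gamma_n$ and $W_n$ have the same finite-dimensional range, on which $y_n$ has a Gaussian density. Given the inputs, the logarithmic gradient in $t$ of the joint density of $(t,y_1,\dots,y_N)$ is
\[
\mathsf s=\nabla\log\mathsf p(t)+\sum_nW_n^*\Gamma_n^{-1}\eta_n ,
\]
with inverses taken on these ranges. The terms are orthogonal, and $\tr(W_n^*\Gamma_n^{-1}W_n)=\sigma^{-2}\norm{W_n}_*^2$. So $\E|\mathsf s|^2$ is the denominator in \eqref{eq:vt}.

Let $\iota F=V|\iota F|$ be the polar decomposition. We may assume that $\norm{\hat\cG}_{L^2_\nu}\le R$, since projection onto this ball reduces the error. Integration by parts in $t$ gives
\[
\E\ip{V^*(\hat\cG-\iota Ft)}{\mathsf s}=\tr(V^*\iota F)=\norm{\iota F}_* .
\]
As $\norm V\le1$, Cauchy--Schwarz proves \eqref{eq:vt}.

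\emph{Step 2: the prior.} Let $\xi\in\R^k$ have density proportional to $(1-|x|^2)_+^a$, with $a=1+\sqrt k$. Then $|\xi|^2$ has the $\mathrm{Beta}(k/2,a+1)$ law, and the information of this density is
\[
I_k=4a^2\,\E\frac{|\xi|^2}{(1-|\xi|^2)^2}=\frac a{a-1}\,k(k+2a)\le k^2(1+9k^{-1/2}).
\]
Rotating $\R^\ell$ and deleting or adding zero columns changes none of the nuclear norms. So assume that the columns of $F$ are orthogonal and nonzero, with nonincreasing norms. Group them into consecutive blocks of size $k$, filling the last block with zeros. Let $\beta_i$ be the largest norm in block $i$ and $\beta=\sum_i\beta_i$. Let the blocks of $t$ be independent, with block $i$ distributed as $R(\beta\beta_i)^{-1/2}\xi$. Then
\[
\norm{Ft}_\cH^2\le R^2\sum_i\beta_i/\beta=R^2,\qquad I(\mathsf p)=I_k\beta^2/R^2 .
\]
For $k=1$, we have $I_1=10$ and $\beta=\norm F_*$. This proves \eqref{eq:low1}.

\emph{Step 3: removing the first block.} Scale $F$ so that the denominator in \eqref{eq:omega} equals one. Let $F_0$ be its first block and $F_1$ the rest. Then
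\[
\norm{\iota F_0}_*^2\le k\norm{\iota F}_\HS^2=k\,\E\norm{X(u)F}_\HS^2\le k\sigma^2/N .
\]
For $i\ge2$, $\beta_i$ is at most the mean norm in block $i-1$, a device familiar from compressed sensing \cite{CRT}. Thus $k\sum_{i\ge2}\beta_i\le\norm F_*$. Also $\norm{X(u)F_1}_*\le\norm{X(u)F}_*$. Steps 1 and 2, applied to $F_1$, give $\norm{\iota F_1}_*^2\le(1+9k^{-1/2})\MR_N$. This is trivial if $F_1$ is empty. Now \eqref{eq:low2} follows from $\norm{\iota F}_*\le\norm{\iota F_0}_*+\norm{\iota F_1}_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $A$ be the optimal weight of Lem.~\ref{lem:dual}. Since $\E[\norm y_\cY^2\mid u]\le R^2+\sigma^2$, the estimator $N^{-1}\sum_nA(u_n)y_n$ has risk at most $R^2\norm B^2+(R^2+\sigma^2)\E\norm A^2/N$. This gives the first bound.

For the second bound we may assume $\eps N\ge1$, because $\MR_N\le R^2$. Split the data into parts of sizes $N_2=\lfloor\eps N\rfloor\ge\eps N/2$ and $N_1=N-N_2$. Put
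\[
\Delta=\frac1{N_1}\sum_{n\le N_1}A(u_n)X(u_n)-\E[A(u)X(u)] .
\]
Since $\norm{X(u)}_\HS\le1$, we have $\E\norm\Delta_\HS^2\le\E\norm A^2/N_1\le2\omega_N/\sigma^2$. Let $P$ project onto the top $k=\lceil\eps^{-2}\rceil$ left singular vectors $v_i$ of $\Delta$, or onto its range if that is smaller. Then $\norm{(I-P)\Delta}\le\eps\norm\Delta_\HS$, and $P$ depends only on the first $N_1$ inputs. Define
\[
\hat\cG=(I-P)\frac1{N_1}\sum_{n\le N_1}A(u_n)y_n+\sum_i\Bigl(\frac1{N_2}\sum_{n>N_1}\ip{y_n}{v_i(u_n)}_\cY\Bigr)v_i .
\]
Given the first part, each coefficient in the second sum is unbiased for $\ip\cG{v_i}_{L^2_\nu}$, with variance at most $(R^2+\sigma^2)/N_2$. The errors in the ranges of $P$ and $I-P$ are orthogonal, and the noise is conditionally centered. Hence the risk is at most
\[
R^2\,\E\bigl(\norm B+\eps\norm\Delta_\HS\bigr)^2+\frac{\sigma^2\E\norm A^2}{N_1}+\frac{k(R^2+\sigma^2)}{N_2}\le(1+C\eps)\omega_N+\frac C{\eps^3N}.
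\]

Finally, let $D<\infty$, and let $A$ now be the weight with $B=0$ and $\E\norm A^2\le D$. Apply the first estimator to the last $N_2=\lfloor\sqrt N\rfloor$ samples. Project the result onto the compact convex set $\iota\{f:\norm f_\cH\le R\}$, and call the projection $\tilde\cG$. Then $\E\norm{\cG-\tilde\cG}_{L^2_\nu}^2\le CD/N_2$, and $\norm{\cG(u)-\tilde\cG(u)}_\cY\le2R$ almost surely. With $N_1=N-N_2$, define
\[
\hat\cG=\tilde\cG+\frac1{N_1}\sum_{n\le N_1}A(u_n)\bigl(y_n-\tilde\cG(u_n)\bigr).
\]
Given $\tilde\cG$, this estimator is unbiased, because $\cG-\tilde\cG\in\iota\cH$ and $B=0$. For any $T>0$, its risk multiplied by $N_1$ is at most
\[
\sigma^2D+\E\bigl[\norm{A(u)}^2\norm{\cG(u)-\tilde\cG(u)}_\cY^2\bigr]\le\sigma^2D+\frac{CDT}{N_2}+4R^2\,\E\bigl[\norm A^2\mathbf 1_{\{\norm A^2>T\}}\bigr].
\]
This bound is uniform in $\cG$ and $\eta$. Let $N\to\infty$ and then $T\to\infty$.
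\end{proof}

\end{document}
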